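# Multi-facility median location with interval data: unionwise permanent solutions and their complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $p$-median problem on an $n$-vertex network whose vertex weights are known only to lie in intervals. A set of sites is unionwise permanent if it contains an optimal placement for every realization of the weights. For one facility on a tree, Demir, Tansel and Scheuenstuhl showed that there is a unique minimal such set and computed it. We extend uniqueness to every network and every $p$, provided that all intervals have positive width. Up to a polynomial factor, we compute the set in time $n^{2p}$ on general networks and $n^p$ on trees. Under the Strong Exponential Time Hypothesis, the exponent for trees is optimal up to an additive constant, already on paths with unit edge lengths. When $p$ is part of the input, one can decide on a tree in $O(pn^2)$ operations whether $p$ sites suffice, but on a path it is NP-hard to tell whether $2p$ sites suffice or more than $n/14$ are needed.

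## 1. Introduction

Let $G=(V,E)$ be a connected network with vertices $v_1,\dots,v_n$ and positive rational edge lengths, and let $1\le p\le n$. A *plan* is a set of $p$ points of $G$, which may be vertices or interior points of edges. The $p$-median problem asks for a plan $X$ minimizing

$$F_w(X)=\sum_{j=1}^n w_j\,d(v_j,X), \tag{1}$$

where $d(v,X)$ is the distance from $v$ to the nearest point of $X$. Here the weights are uncertain: all we know is that $w_j\in[l_j,u_j]$, for given rationals $0\le l_j\le u_j$. A planner who must reserve land before the weights are revealed wants a smallest set of sites that is certain to contain an optimal plan.

Demir *et al.* (2005) introduced these *unionwise permanent solutions* for $p=1$ on a tree. Their main result (Theorem 6 and Corollaries 5 and 6 of that paper) is that there is a unique minimal one if some interval has positive width. It can be read off from their linear-time trimming algorithm. They leave general networks and multiple facilities for further work.

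We treat both extensions. Let $\lambda$ denote the length of the input, and suppose that $l_j<u_j$ for all $j$.

1. On every network and for every $p$ there is a unique minimal unionwise permanent solution $V^*$. It can be computed in time $n^{2p}\lambda^{O(1)}$, and in time $n^p\lambda^{O(1)}$ on a tree. For $p=1$ we find a minimum solution on every network in polynomial time, even if some intervals have zero width.
2. On a tree, membership of a vertex in $V^*$ can be decided in time $n^{p-1}\lambda^{O(1)}$. Under the Strong Exponential Time Hypothesis (SETH), time $O(n^{p-1-\varepsilon})$ is impossible on paths for every fixed $p\ge3$ and $\varepsilon>0$.
3. With $p$ in the input, membership is strongly NP-complete and W[2]-hard on paths, and $\Sigma_2^p$-complete on general networks.
4. On a tree, whether $|V^*|=p$ can be decided in $O(pn^2)$ operations. On paths it is NP-hard to distinguish $|V^*|\le 2p$ from $|V^*|>n/14$.

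The lower bounds for paths hold with unit edge lengths and with every weight known to within a factor $1+1/n$.

Three lines of earlier work are relevant. The first concerns decisions under interval data. Demir (1994) develops decision criteria for a class of multifacility problems with imprecise demands. The idea of keeping only those alternatives that can be strictly optimal is standard for envelopes of linear functions; see Toffano and Wilson (2020). The use of linear programming to find weights that make a given plan optimal comes from inverse median problems (Burkard *et al.*, 2004). Section 3 adapts these tools.

The second line concerns the hardness of possible optimality. Chanas and Zieliński (2002) proved that it is NP-complete to decide whether an activity can be critical in a project network with interval durations. Their problem allows an arbitrary acyclic graph with independent arc costs, whereas our network is a path and only its demands can be chosen. Our main technical contribution is a construction that encodes hard problems in those demands. To our knowledge, the lower bounds obtained from it are new.

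The third line is minimax regret, for which the 1-median problem is polynomially solvable (Averbakh and Berman, 2000). Our construction also shows that the vertex-restricted minimax regret $p$-median problem is NP-hard on paths when $p$ is in the input.

Section 2 sets up the optimality criteria. Section 3 contains the characterization and the algorithms, and Section 4 the lower bounds. Section 5 turns to minimax regret, and Section 6 concludes.

## 2. Regions of optimality and optimality criteria

Let $H=\prod_j[l_j,u_j]$ and $J=\{j:l_j<u_j\}$, so that $H$ has dimension $|J|$. The *region of optimality* $H_X$ of a plan $X$ is the set of $w\in H$ for which $X$ minimizes (1). A *vertex plan* is a plan contained in $V$. We use the following criteria.

1. A plan $X$ is *permanent* if $H_X=H$.
2. A family of plans *covers* $H$ if the union of their regions is $H$.
3. A set $U$ of points is a *unionwise permanent solution* if the plans contained in $U$ cover $H$.
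4. A vertex plan $X$ is *essential* if $H_X$ has dimension $|J|$.

For $p=1$, criteria 1 and 3 are those of Demir *et al.* (2005). Two plans are *equivalent* if they have the same cost for every $w\in H$. We write $V^*$ for the union of the essential plans.

**Example 1.** Take the path $v_1v_2v_3$ with edge lengths 1 and 10, and let $p=2$, $w_1=w_2=1$ and $w_3\in[1,2]$. The plans $\{v_1,v_3\}$ and $\{v_2,v_3\}$ are equivalent and permanent, so each is a minimal unionwise permanent solution. Thus, for several facilities, a single uncertain weight does not guarantee uniqueness.

## 3. Analysis

### 3.1. Characterization of minimal solutions

We begin with a form of the vertex optimality theorem of Hakimi (1965).

**Lemma 1.** *For every plan $X$ there is a random vertex plan $Y$ such that $\mathbb E\,d(v,Y)\le d(v,X)$ for all $v\in V$.*

**Proof.** Move each interior point of $X$ independently to one end of its edge, with probabilities that preserve its mean position. The function $d(v,X)$ is concave in the position of each point along its edge. Jensen's inequality, applied to one point at a time, gives the claim. If points coincide, add vertices to restore the cardinality; no distance increases. ■

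In particular, some vertex plan is optimal for each $w$. Hence $H_X$ is the polytope of all $w\in H$ with $F_w(X)\le F_w(Y)$ for every vertex plan $Y$.

Call $w$ *generic* if it lies in the relative interior of $H$ and inequivalent vertex plans have different costs at $w$. Within the relative interior this excludes only finitely many proper affine subspaces. So generic vectors are dense in $H$, and every convex subset of $H$ of dimension $|J|$ contains one.

**Lemma 2.** *If $w$ is generic, then all plans optimal for $w$ are equivalent to one essential plan.*

**Proof.** Let $Z$ be an optimal vertex plan. Every vertex plan not equivalent to $Z$ costs strictly more at $w$. Therefore $Z$ stays optimal near $w$ and is essential.

Let $X$ be any optimal plan, and take $Y$ from Lemma 1. Every outcome of $Y$ is optimal at $w$, hence equivalent to $Z$. The linear function $w'\mapsto F_{w'}(X)-F_{w'}(Z)$ is therefore nonnegative on $H$. It vanishes at the relative interior point $w$, so it vanishes on all of $H$. ■

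**Theorem 1.** *A family of plans covers $H$ if and only if every essential plan is equivalent to a member of the family.*

**Proof.** (Necessity.) The region of an essential plan $X$ contains a generic vector. A member of the family that is optimal there is equivalent to $X$ by Lemma 2.

(Sufficiency.) The union of the regions of the essential plans is closed. It contains all generic vectors by Lemma 2, so it equals $H$. Equivalent plans have the same region. ■

Thus a minimum covering family consists of one plan from each equivalence class that contains an essential plan. For $p=1$, such a family is a minimum cardinality unionwise permanent solution.

**Corollary 1.** *Suppose that either (i) $l_j<u_j$ for all $j$, or (ii) $G$ is a tree, $p=1$ and $J\ne\emptyset$. Then a set $U$ is unionwise permanent if and only if $U\supseteq V^*$. Hence $V^*$ is the unique minimal, and the unique minimum cardinality, unionwise permanent solution.*

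**Proof.** By Theorem 1, it suffices to show that an essential plan is equivalent to no other plan.

In case (i), equivalent plans have the same distance to every vertex. A plan equivalent to a vertex plan $X$ therefore contains $X$, and so equals it.

In case (ii), recall that a point of a tree is optimal exactly when no component left by its deletion carries more than half the weight (Goldman, 1971; Demir *et al.*, 2005, Lemma 1). Suppose that an essential vertex $v$ is equivalent to a point $x\ne v$. Let $T'$ be the component of $G-v$ containing $x$. The vertices outside $T'$ lie in one component of $G-x$. So $T'$ carries exactly half the weight for every $w\in H_v$. This is a linear equation with all coefficients $\pm1$. Since $J\neq\emptyset$, it forces $\dim H_v<|J|$, a contradiction. ■

Case (ii) is the uniqueness theorem of Demir *et al.* (2005).

### 3.2. Permanent solutions

We use the following result of Tamir (1996). On a tree, for nondecreasing functions $f_j$, the sum $\sum_j f_j(d(v_j,Y))$ can be minimized over sets $Y$ of at most $p$ vertices in $O(pn^2)$ operations. By monotonicity, we may require $|Y|=p$. We combine this with the midpoint scenario, as used in minimax regret problems by Kasperski and Zieliński (2006).

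**Theorem 2.** *On a tree, one can find a permanent plan, or determine that there is none, in $O(pn^2)$ operations.*

**Proof.** Find a vertex plan $X$ that is optimal at the midpoint of $H$. If some plan $Z$ is permanent, then $F_w(X)-F_w(Z)$ is nonnegative on $H$ and zero at the midpoint. It is then zero throughout $H$. So only $X$ needs to be tested.

Put $D_j=d(v_j,X)$ and $f_j(t)=\min\{l_j(t-D_j),\,u_j(t-D_j)\}$. These functions are nondecreasing, and

$$\min_{w\in H}\bigl(F_w(Y)-F_w(X)\bigr)=\sum_j f_j(d(v_j,Y)).$$

Thus $X$ is permanent exactly when the minimum of this sum over vertex plans $Y$ is nonnegative. ■

If all intervals have positive width, Corollary 1 shows that a permanent plan exists exactly when $|V^*|=p$.

### 3.3. Unionwise permanent solutions

Let $\mathbf e_j$ be the $j$th unit vector. For a vertex plan $X$, consider the linear program

$$\max\{\gamma:\ 0\le\gamma\le1,\ \ w\in H_X,\ \ w+\gamma\mathbf e_j\in H_X\ \text{ for all } j\in J\}. \tag{2}$$

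A feasible solution with $\gamma>0$ gives $|J|+1$ affinely independent points of $H_X$. Conversely, if $X$ is essential, any relative interior point of $H_X$ gives such a solution. So $X$ is essential exactly when (2) has a positive optimum.

**Algorithm Essential**

*Step 1.* Solve (2) for each vertex plan, and keep the plans with a positive optimum.

*Step 2.* Output their union $V^*$.

*Step 3.* Sort the kept plans by the key consisting of $(d(v_j,X))_{j\in J}$ and $\sum_{j\notin J}l_jd(v_j,X)$. Output one plan for each key.

**Theorem 3.** *Algorithm Essential finds $V^*$ and a minimum covering family in time $n^{2p}\lambda^{O(1)}$, and in time $n^p\lambda^{O(1)}$ on a tree. On a tree, one plan can be tested for being essential in time $\lambda^{O(1)}$, and one vertex for membership in $V^*$ in time $n^{p-1}\lambda^{O(1)}$. The exponents of $\lambda$ do not depend on $p$.*

**Proof.** Two plans have the same key exactly when they are equivalent, so correctness follows from Theorem 1.

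Program (2) has $n+1$ variables, and each of its inequalities has encoding length $\lambda^{O(1)}$. The ellipsoid method solves such a program with $\lambda^{O(1)}$ calls to a separation routine and polynomial additional work (Grötschel *et al.*, 1988).

To separate a vector from $H_X$, check its bounds and then solve the deterministic $p$-median problem for it. A plan $Y$ cheaper than $X$ supplies a violated inequality. This takes time $n^p\lambda^{O(1)}$ by enumeration, and $\lambda^{O(1)}$ on a tree by Tamir's algorithm. There are at most $n^p$ vertex plans, and at most $n^{p-1}$ contain a given vertex. ■

For $p=1$ on a tree, the linear-time method of Demir *et al.* (2005) remains faster.

## 4. Limits of computation

Call an instance a *narrow path* if $G$ is a path with unit edge lengths and $0<l_j<u_j\le(1+1/n)l_j$ for all $j$. Corollary 1 applies to every such instance.

### 4.1. A family of paths

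Let $p\ge2$, $R\ge1$ and $B\ge1$ be integers, let $K\ge8B$ be an even integer, and put $I=\{-R,\dots,R\}$. Let $h_1,\dots,h_p$ be integer functions on $I$ with $|h_i|\le B$. Let $S_1,\dots,S_p$ be nonnegative integers, and put $\mathcal S=\prod_i[-S_i,S_i]$. For $y\in I^p$ and $s\in\mathcal S$, define

$$\Phi_s(y)=K\sum_{i=1}^{p-1}\left\lfloor\frac{(y_{i+1}-y_i)^2}{4}\right\rfloor+\sum_{i=1}^p h_i(y_i)+\sum_{i=1}^p s_iy_i. \tag{3}$$

We show that this function is, in effect, the cost of a $p$-median problem.

Put $m=2R+1$. Take a path with unit edges and $n=(2p-1)m$ vertices. Cut it into consecutive blocks $Z_1,M_1,Z_2,\dots,M_{p-1},Z_p$ of $m$ vertices each. Label the vertices of each block from left to right by their *offsets* in $I$. Let $X(y)$ be the plan with a facility at offset $y_i$ of $Z_i$ for each $i$. We call these plans *regular*.

**Lemma 3.** *There are bounds that make this path narrow, and vectors $w(s)\in H$ for $s\in\mathcal S$, with the following properties.*

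*(a) The difference $F_{w(s)}(X(y))-\Phi_s(y)$ does not depend on $y$.*

*(b) Under $w(s)$, every irregular vertex plan costs at least $K$ more than every regular plan.*

*(c) For each $w\in H$ there is an $s\in\mathcal S$ such that replacing $w$ by $w(s)$ changes the cost difference of any two vertex plans by less than $1/4$.*

*The bounds are multiples of $1/(4n^2)$, are at most a polynomial in $n$, $K$ and $\sum_iS_i$, and can be computed in $O(n)$ arithmetic operations.*

**Proof.** Under $X(y)$, the vertex at offset $t$ of $Z_i$ has distance $|t-y_i|$ to the plan. The vertex at offset $t$ of $M_i$ has distance

$$\min\{m+t-y_i,\ m-t+y_{i+1}\}=m+\frac{y_{i+1}-y_i}{2}-\left|t-\frac{y_i+y_{i+1}}2\right|.$$

Let $\chi(a)$ be 1 for odd $a$ and 0 for even $a$. For every integer $a$ with $|a|\le2R$,

$$\sum_{t\in I}|t-a/2|=R(R+1)+\frac{a^2+\chi(a)}4. \tag{4}$$

For even $a$ this is a direct summation, and for odd $a$ it follows by linear interpolation.

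We define $w(s)$ as the sum of three layers. Below, "constant" means independent of $y$.

*Layer 1.* For each $i<p$, add $K$ to every vertex of $M_i$, and add $K/2$ to every vertex of $Z_i$ and $Z_{i+1}$. Add a further $Km/2$ to the left end of $Z_i$ and to the right end of $Z_{i+1}$. These two end weights cancel the term $Km(y_{i+1}-y_i)/2$ coming from $M_i$. By (4), the contribution for index $i$ is a constant plus

$$K\left(\frac{y_i^2+y_{i+1}^2}{2}-\frac{(y_i+y_{i+1})^2+\chi(y_i+y_{i+1})}{4}\right)=K\left\lfloor\frac{(y_{i+1}-y_i)^2}4\right\rfloor .$$

*Layer 2.* For $|t|<R$, add
$$\alpha_{it}=\tfrac12\bigl(h_i(t+1)-2h_i(t)+h_i(t-1)\bigr)$$
at offset $t$ of $Z_i$. The function $z\mapsto h_i(z)-\sum_t\alpha_{it}|z-t|$ has zero second differences on $I$, so it is affine. Its slope $\beta_i$ is the mean of the first and last increments of $h_i$. Add $\beta_i+s_i$ to the left end of $Z_i$. The contribution for index $i$ is a constant plus $h_i(y_i)+s_iy_i$.

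*Layer 3.* Let $W$ be the ceiling of the largest possible sum, over $s\in\mathcal S$, of the absolute values of all additions made so far. Then $W\ge S_i$ for each $i$. Add $A=4nW+K$ to both ends of every $Z_i$. This contributes $2RpA$ for every regular plan, which completes the proof of (a).

For (b), take any vertex plan and assign each of the $2p$ ends of the blocks $Z_i$ to its nearest facility, breaking ties to the left. This divides the ends into at most $p$ runs of consecutive ends. The gaps between consecutive ends alternate between $2R$ and $2R+2$, and at least $p$ gaps lie inside runs. The total distance of a run to its facility is at least the span of the run, with equality only if the facility lies within that span.

The total distance of all ends is therefore at least $2Rp$. Equality forces the runs to be the $p$ pairs of ends of the blocks $Z_i$, each with a facility in its block. By integrality, an irregular plan pays at least $A$ more in Layer 3 than a regular one. The other layers change the difference by at most $nW$, and $A-nW\ge K$.

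Finally, put $\eta=1/(4n^2)$, $l_j=\min_s w_j(s)$ and $u_j=\max_s w_j(s)+\eta$. Each $s_i$ affects one vertex only. So every $w\in H$ exceeds some $w(s)$ by between 0 and $\eta$ in each coordinate. Distances are less than $n$, which gives (c).

The ends of the blocks $Z_i$ have $l_j\ge A-W\ge3nW$ and $u_j-l_j\le3W$. Since $|\alpha_{it}|\le2B$, all other vertices have $l_j\ge K/2-2B\ge2$ and $u_j-l_j=\eta$. Hence the path is narrow. The remaining assertions are immediate from the construction. ■

Multiplying by $4n^2$ makes all bounds integers. We use the lemma through two consequences.

- **(A)** If $y$ is the unique minimizer of $\Phi_s$ for some $s$, then $X(y)$ is essential. Indeed, it is the only optimal vertex plan at $w(s)$, so it stays optimal on a neighborhood of $w(s)$ in $H$.
- **(B)** If for every $s$ there is a $y'$ with $\Phi_s(y')\le\Phi_s(y)-1$, then $X(y)$ is optimal for no $w\in H$. Irregular vertex plans are never optimal.

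### 4.2. Membership on paths

SETH (Impagliazzo and Paturi, 2001) implies that, for every $\varepsilon>0$, satisfiability of CNF formulas with $\nu$ variables and $g$ clauses cannot be decided in time $2^{(1-\varepsilon)\nu}(\nu+g)^{O(1)}$.

**Theorem 4.** *Consider the problem of deciding whether a given vertex belongs to $V^*$, on narrow paths whose bounds are integers of value polynomial in $n$.*

*(a) With $p$ in the input, the problem is NP-complete, and it is W[2]-hard with parameter $p$.*

*(b) Under SETH, it has no $O(n^{p-1-\varepsilon})$-time algorithm for any fixed $p\ge3$ and $\varepsilon>0$.*

**Proof.** The problem is in NP, since we can guess a plan containing the vertex and test it by Theorem 3.

We reduce from the following covering problem. Given sets $C_{ir}\subseteq\{1,\dots,g\}$ for $1\le i\le k$ and $1\le r\le N$, are there indices $r_1,\dots,r_k$ with $\bigcup_i C_{ir_i}=\{1,\dots,g\}$?

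The first $k$ facilities will choose the indices. Shifting all facilities by $j$ positions will test whether element $j$ is covered. Put

$$p=k+1,\qquad L=2g+2,\qquad \Lambda=NL+1,\qquad R=8k^2\Lambda+g,$$
$$B=2k^2+1,\qquad K=8pB,\qquad S_i=K\Lambda .$$

For $i\le k$, call the offsets $z_{ir}=rL+p-i$ the *marks* of $Z_i$. Define

$$h_i(t)=\begin{cases}-2k&\text{if }t=z_{ir}\text{ for some }r,\\ 2&\text{if }|t-z_{ir}|\in C_{ir}\text{ for some }r,\\ 0&\text{otherwise,}\end{cases}
\qquad
h_p(t)=\begin{cases}0&\text{if }t=0,\\ -2k^2-1&\text{if }1\le|t|\le g,\\ 1&\text{otherwise.}\end{cases}$$

For each $i$, the ranges $[z_{ir}-g,z_{ir}+g]$ are disjoint and lie within $[-R,R]$. Apply Lemma 3, and let $v$ be the vertex at offset 0 of $Z_p$. We claim that $v\in V^*$ exactly when a cover exists.

Write $h(y)=\sum_ih_i(y_i)$ and $\delta_i=y_{i+1}-y_i$, and let $\mathbf 1$ be the all-ones vector. Call $y$ *marked* if $y_p=0$ and $y_i=z_{ir_i}$ for all $i\le k$ and some indices $r_i$. A marked $y$ has $h(y)=-2k^2$, and

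$$h(y\pm j\mathbf 1)=h(y)-1+2\,\bigl|\{i:j\in C_{ir_i}\}\bigr|\qquad(1\le j\le g). \tag{5}$$

(Sufficiency.) Let $y^*$ be the marked vector of a cover. Its differences $\delta_i^*$ are odd and satisfy $|\delta_i^*|\le\Lambda$. Put $\delta_0^*=\delta_p^*=0$ and $s_i=K(\delta_i^*-\delta_{i-1}^*)/2$. Then $s\in\mathcal S$, and $\sum_is_iy_i=-(K/2)\sum_{i\le k}\delta_i^*\delta_i$ for every $y$.

For odd $a$ and any integer $b$,

$$\left\lfloor\frac{(a+b)^2}4\right\rfloor-\left\lfloor\frac{a^2}4\right\rfloor-\frac{ab}2=\frac{b^2+\chi(b)}4 .$$

The right side is zero for $b=0$ and at least $1/2$ otherwise. So if $\delta_i\ne\delta_i^*$ for some $i$, then
$$\Phi_s(y)-\Phi_s(y^*)\ge K/2-2pB>0.$$

Every other $y\ne y^*$ has the form $y^*+j\mathbf 1$ with $j\ne0$, and then $\Phi_s(y)-\Phi_s(y^*)=h(y)-h(y^*)$. For $|j|\le g$ this is at least 1 by (5). For $|j|>g$ it is at least 1 because $h(y)\ge-2k^2+1$. Thus $y^*$ is the unique minimizer, and $v\in V^*$ by (A).

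(Necessity.) Suppose that there is no cover. Fix $s\in\mathcal S$ and $y$ with $y_p=0$. By (B), it suffices to lower $\Phi_s(y)$ by at least 1. Put $\mu=\max_i|y_i|$.

*Case 1: $\mu\ge8k^2\Lambda$.* Since $\mu\le\sum_i|\delta_i|$, we have $\sum_i\delta_i^2\ge\mu^2/k$. Also $h(y)-h(0)\ge-2pB=-K/4$. Hence

$$\Phi_s(y)-\Phi_s(0)\ge K\left(\frac{\mu^2}{4k}-k\Lambda\mu-\frac{k+1}4\right)\ge K\left(k\Lambda\mu-\frac{k+1}4\right)\ge1 .$$

*Case 2: $\mu<8k^2\Lambda$.* Now $y\pm j\mathbf 1\in I^p$ for $1\le j\le g$. We first find such a $j$ for which both signs give $h(y\pm j\mathbf 1)\le h(y)-1$. If $y$ is marked, take an uncovered element $j$ and use (5). If it is not marked, take $j=1$, since
$$h(y)\ge-2k(k-1)\quad\text{and}\quad h(y\pm\mathbf 1)\le2k-2k^2-1.$$
Neither shift changes the first sum in (3). The two shifts change the last sum by opposite amounts. So one of them lowers $\Phi_s$ by at least 1. This proves the claim.

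The path has $n=O(k^3Ng)$ vertices, and its scaled bounds are polynomial in $n$. When $C_{ir}$ does not depend on $i$, the covering problem is Set Cover. That problem is NP-complete, and it is W[2]-hard with parameter $k$ (Downey and Fellows, 1999). This proves (a).

For (b), we split variables as in Pătraşcu and Williams (2010). Divide the $\nu$ variables of a formula with $g$ clauses into $k=p-1$ groups, padded to equal size. Let $C_{ir}$ be the set of clauses satisfied by the $r$th assignment to group $i$, so that $N=2^{\lceil\nu/k\rceil}$. A cover exists exactly when the formula is satisfiable.

The path is built in time $2^{\nu/k}(\nu+g)^{O(1)}$, and $k\ge2$. An $O(n^{k-\varepsilon})$-time algorithm, where we may assume $\varepsilon<1$, would thus decide satisfiability in time $2^{(1-\varepsilon/k)\nu}(\nu+g)^{O(1)}$. ■

Together, Theorems 3 and 4 show that under SETH the best exponent for computing $V^*$ on trees is $p$ up to an additive constant.

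### 4.3. Small and approximate solutions

Theorem 2 recognizes the tree instances in which one plan covers $H$. The next theorem shows that this cannot be extended to two plans unless P = NP. Here the bounds are written in binary and $p$ is part of the input.

**Theorem 5.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish the following two cases on narrow paths with $p\le n^\varepsilon$:*

*(i) two plans cover $H$, so that $|V^*|\le2p$;*

*(ii) $|V^*|>n/14$.*

**Proof.** We reduce from Partition, which is NP-complete (Garey and Johnson, 1979). Given positive integers $a_1,\dots,a_p$ with $p\ge2$, it asks for signs $\tau_i\in\{-1,1\}$ with $\sum_i\tau_ia_i=0$. Put

$$N=\max\{7,p^{\lceil1/\varepsilon\rceil}\},\qquad R=3N+3,\qquad Q=8NR,\qquad S_i=Qa_i,$$
$$S=\sum_iS_i,\qquad \theta=S/2-Q/4,\qquad B=2RS,\qquad K=8B .$$

Call the sets $\{-R\}$, $\{R\}$ and $\{3q,3q+1\}$, for $1\le q\le N$, *tracks*. Let $h_i=B$ outside the tracks. Let $h_1=\theta+3q^2$ on $\{3q,3q+1\}$, and let all remaining values be zero. Then $0\le h_i\le B$. Lemma 3 gives a narrow path with $n=(2p-1)(6N+7)$, so that $p\le n^\varepsilon$ and $n<14pN$.

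Write $\sigma=\sum_is_i$. The better of the two vectors $\pm R\mathbf 1$ has value $-R|\sigma|\le0$. Different tracks are at distance at least 2. So a vector whose coordinates do not all lie in one track has $\Phi_s\ge B-RS\ge1$. Each remaining vector has the form $y=3q\mathbf 1+\xi$ with $\xi\in\{0,1\}^p$, and

$$\Phi_s(y)=\theta+3q^2+3q\sigma+\sum_is_i\xi_i. \tag{6}$$

Suppose first that there is no partition. For any $s$, choose signs with $s_i=\tau_i|s_i|$. Then

$$Q\le\Bigl|\sum_i\tau_iS_i\Bigr|\le|\sigma|+S-\sum_i|s_i| .$$

It follows that
$$\sum_is_i\xi_i\ge\tfrac12\Bigl(\sigma-\sum_i|s_i|\Bigr)\ge-|\sigma|-\frac S2+\frac Q2 .$$
So (6) is at least $Q/4-(3q+1)|\sigma|\ge1-R|\sigma|$. By (B), the only vertex plans that can be optimal are $X(R\mathbf 1)$ and $X(-R\mathbf 1)$. Hence (i) holds.

Suppose now that $\tau$ is a partition, and fix $q\in\{1,\dots,N\}$. Start from $s_i=\tau_iS_i$ and decrease one positive coordinate by $2q$. That coordinate stays positive, $\sigma=-2q$, and the negative coordinates sum to $-S/2$. On the track $\{3r,3r+1\}$, formula (6) becomes

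$$\theta+3(r-q)^2-3q^2+\sum_is_i\xi_i .$$

This is uniquely minimized by taking $r=q$, and $\xi_i=1$ exactly when $s_i<0$. The minimum is $-2NR-3q^2$, which is less than $-R|\sigma|$. By (A), each of the $N$ two-point tracks carries an essential plan. These plans are disjoint, so $|V^*|\ge pN>n/14$. ■

**Corollary 2.** *Unless P = NP, the following hold on narrow paths with $n\ge28p$.*

*(a) No polynomial-time algorithm always returns a unionwise permanent solution whose size is within a factor $n/(28p)$ of the minimum. The same is true of the factor $n^{1-\varepsilon}$, for every fixed $0<\varepsilon<1$.*

*(b) No algorithm lists a minimum covering family in time polynomial in the lengths of its input and output.*

**Proof.** The instances just constructed satisfy $n\ge28p$. An algorithm with factor $n/(28p)$ returns at most $n/14$ sites in case (i), and more than $n/14$ in case (ii). If $p\le n^{\varepsilon/2}$ and $n$ is large, then $n^{1-\varepsilon}\le n/(28p)$. This proves (a).

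A minimum covering family of these instances has at most two members in case (i), and at least seven in case (ii). Running a listing algorithm for the time it is allowed on an output of two plans would distinguish the cases. This proves (b). ■

The whole vertex set is always within a factor $n/p$ of the minimum. So the first bound in (a) is tight up to a constant.

### 4.4. General networks

**Theorem 6.** *On general networks with $l_j<u_j$ for all $j$ and with $p$ in the input, membership in $V^*$ is $\Sigma_2^p$-complete, even if all edge lengths are 1 or 2.*

**Proof.** For membership in $\Sigma_2^p$, guess a vertex plan containing the given vertex and a basic solution of (2) with $\gamma>0$. Such a solution has polynomial encoding length. Then verify the inequalities for all vertex plans.

For hardness, let $\varphi(x,z)$ be a CNF formula with $g\ge1$ clauses, where $x=(x_1,\dots,x_k)$. Deciding whether some $x$ makes $\varphi(x,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete (Stockmeyer, 1976). Add a new variable $t$ positively to every clause, and let $p$ be the total number of variables.

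Form the complete graph on the $2p$ literals and the $g$ clauses. An edge has length 1 if it joins complementary literals, or a clause to one of its literals. All other edges have length 2.

Put $W=2k+1+2g$ and $A=2W+1$. Give every clause weight 2 and every literal weight $A$. Add $s_i\in[-2,2]$ to the literal $x_i$, and add 1 to $\neg t$. Finally, raise every upper bound by $1/(4n^2)$. This last step changes cost differences by at most $1/4$.

A plan that selects one literal of each variable, that is, a truth assignment, pays $Ap$ for the weights $A$. Any other vertex plan pays at least $A(p+1)$ for them. The remaining weights affect a cost difference by at most $2W$. So only truth assignments can be optimal vertex plans. Before the upper bounds are raised, an assignment costs a constant plus

$$\sum_{i:\,x_i\text{ false}}s_i+[\,t\text{ is true}\,]+2\cdot(\text{number of violated clauses}).$$

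Suppose that $\varphi(x^*,\cdot)$ is unsatisfiable. Take $s_i=2$ where $x_i^*$ is true and $s_i=-2$ elsewhere. Using $x^*$ with $t$ true costs 1 more than the minimum of the first sum. Any assignment with $t$ false costs at least 2 more, since it either changes $x^*$ or violates a clause. Thus every optimal vertex plan contains $t$. One of these plans is essential by Theorem 1, so $t\in V^*$.

Suppose instead that $\varphi(x,\cdot)$ is satisfiable for every $x$. Any assignment with $t$ true can then be improved by 1, for every $s$, by keeping $x$, choosing a satisfying $z$ and making $t$ false. The raised upper bounds cannot offset this gain. Hence $t\notin V^*$. ■

## 5. Comparison with minimax regret

The maximum regret of a plan $X$ is $\max_{w\in H}\bigl(F_w(X)-\min_YF_w(Y)\bigr)$. Selecting a single plan by this criterion does not avoid the difficulty found above.

**Theorem 7.** *With $p$ in the input and the bounds written in binary, finding a vertex plan of minimum maximum regret among all vertex plans is NP-hard on narrow paths.*

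**Proof.** Take a Partition instance $a_1,\dots,a_p$ with $p\ge2$ and even sum $S$. Apply Lemma 3 with $R=3$, $S_i=a_i$, $B=6S$ and $K=8B$. Let $h_i=0$ on the tracks $\{-2\}$, $\{0,1\}$ and $\{3\}$, and let $h_i=B$ elsewhere. Consider first the scenarios $w(s)$.

A vector not contained in one track has $\Phi_s\ge3S=\Phi_s(0)+3S$. Its plan is never optimal and has regret at least $3S$. The same holds for irregular vertex plans.

A vector $y$ within one track has $\Phi_s(y)=\sum_is_iy_i$. Its maximum regret is therefore the maximum of $\sum_ia_i|y_i-y_i'|$ over vectors $y'$ within one track. For $y=-2\cdot\mathbf 1$ and $y=3\cdot\mathbf 1$ this equals $5S$. For $y\in\{0,1\}^p$ it equals

$$\max\Bigl\{2S+\sum_ia_iy_i,\ 3S-\sum_ia_iy_i\Bigr\}=\frac{5S}2+\Bigl|\sum_ia_iy_i-\frac S2\Bigr| .$$

By Lemma 3(c), passing to all of $H$ increases each maximum regret by at most $1/4$. So the optimum is at most $5S/2+1/4$ if a partition exists, and at least $5S/2+1$ otherwise. In the first case, every optimal plan displays a partition. ■

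## 6. Conclusions

When all intervals have positive width, the uniqueness of the minimal unionwise permanent solution holds on every network and for any number of facilities. The solution can be computed in polynomial time for each fixed $p$. On trees, enumerating plans is optimal under SETH up to a polynomial factor whose degree does not depend on $p$. For variable $p$, the instances covered by one plan can be recognized efficiently on trees, while recognizing those covered by two is already hard on paths.

Two questions remain open. On general networks, our bounds leave the exponent between $p-O(1)$ and $2p+O(1)$. Also, Theorem 5 uses large weights, and we do not know whether its gap persists when the weights are polynomially bounded.

## References

Averbakh, I. and Berman, O. (2000) Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing*, **12**, 104–110.

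Burkard, R.E., Pleschiutschnig, C. and Zhang, J. (2004) Inverse median problems. *Discrete Optimization*, **1**, 23–39.

Chanas, S. and Zieliński, P. (2002) The computational complexity of the criticality problems in a network with interval activity times. *European Journal of Operational Research*, **136**, 541–550.

Demir, M.H. (1994) *Multifacility location with imprecise data*. M.Sc. thesis, Bilkent University, Ankara.

Demir, M.H., Tansel, B.Ç. and Scheuenstuhl, G.F. (2005) Tree network 1-median location with interval data: a parameter space-based approach. *IIE Transactions*, **37**, 429–439.

Downey, R.G. and Fellows, M.R. (1999) *Parameterized Complexity*, Springer, New York.

Garey, M.R. and Johnson, D.S. (1979) *Computers and Intractability*, Freeman, San Francisco.

Goldman, A.J. (1971) Optimal center location in simple networks. *Transportation Science*, **5**, 212–221.

Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

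Hakimi, S.L. (1965) Optimum distribution of switching centers in a communication network and some related graph theoretic problems. *Operations Research*, **13**, 462–475.

Impagliazzo, R. and Paturi, R. (2001) On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, **62**, 367–375.

Kasperski, A. and Zieliński, P. (2006) An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, **97**, 177–180.

Pătraşcu, M. and Williams, R. (2010) On the possibility of faster SAT algorithms, in *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, pp. 1065–1075.

Stockmeyer, L.J. (1976) The polynomial-time hierarchy. *Theoretical Computer Science*, **3**, 1–22.

Tamir, A. (1996) An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. *Operations Research Letters*, **19**, 59–64.

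Toffano, F. and Wilson, N. (2020) Minimality and comparison of sets of multi-attribute vectors, in *Proceedings of the 24th European Conference on Artificial Intelligence*.
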